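# Sheared Gittins for Distribution-Free M/G/1 Scheduling from Snapshots of the Server

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gittins policy minimizes mean response time in the M/G/1 with unknown job sizes, and recent work shows how to approximate it from samples of the job size distribution. The number of samples needed depends on the distribution, which is the very thing the scheduler does not know. We ask whether this is the price of sampling the wrong thing. What if, like a sampling profiler, we look at the job *in service* at a random moment?

Such snapshots are biased toward large jobs, and we show that this bias removes all dependence on the distribution. At load $\rho$, for every job size distribution with finite mean, $\widetilde O(1/(\varepsilon^2(1-\rho)))$ snapshots of the running job's *size* yield a policy within a factor $1+\varepsilon$ of optimal. If snapshots record only the running job's *age*, so that no size is ever observed, then $\widetilde O(1/(\varepsilon^3(1-\rho)))$ suffice. Both bounds are tight in $\varepsilon$ and $1-\rho$, up to logarithms. Moreover, sampling jobs with weight $b(x)$ admits a distribution-free guarantee if and only if $b(x)$ is within constant factors of the size $x$.

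Applying Gittins directly to the natural estimate can be arbitrarily bad. Our policy, *sheared Gittins*, moves each point of the estimated rank function to the right by $\varepsilon$ times the worst rank so far. The main technical result is that this policy tolerates tail estimates with unbounded relative error.

## 1 Introduction

In an M/G/1 queue with unknown job sizes, mean response time is minimized by the Gittins policy, which is computed from the job size distribution $F$ [10, 12]. Ramakrishna, Harlev, and Scully [9] showed that one can substitute the empirical distribution of $n$ samples from $F$. If $F$ has tail exponent $\alpha>2$, their best bound on the multiplicative error is at least of order $n^{-1/3}(1-\rho)^{-\alpha/(3\alpha-3)}$, with constants depending on $F$. Their rate degenerates as $\alpha\to1$. Gast, Gaujal, and Obrecht [5] prove asymptotic optimality of a related policy when $F$ has a positive Lipschitz density on a bounded interval.

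Neither result tells a designer who knows nothing about $F$ how much data to collect. With samples from $F$, no result can (Theorem 6.1). We show that a different kind of data does give an answer. The rest of this section covers:

- (Section 1.1) The data we use.
- (Section 1.2) Why it is natural, and what it costs.
- (Section 1.3) Why existing policies and analyses do not apply.
- (Section 1.4) Our results and the idea behind them.

### 1.1 Scheduling from snapshots

We keep the one-shot formulation of [9]. A *construction* receives $n$ independent observations and outputs a SOAP policy, which prioritizes jobs by a fixed function of their age (attained service). The policy is *$\varepsilon$-optimal* if its mean response time is at most $1+\varepsilon$ times that of Gittins for the true distribution.

Only the observations change. Consider the job in service at a random busy moment.

- A *size snapshot* records its size. This has the size-biased law $x\,F(dx)/\mathbb E[S]$, where $S\sim F$.
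- An *age snapshot* records its age. This has density $\overline F(t)/\mathbb E[S]$.

Neither law depends on the policy that was running when the snapshots were taken.

### 1.2 Why study snapshots?

An age snapshot requires reading one counter. A size snapshot requires following one job to completion. Neither requires logging arrivals.

There is also a structural reason. Under processor sharing, a class of jobs contributes to mean response time in proportion to its share of the *load*, however small its share of the *arrivals*. Snapshots see each class in proportion to its load. The same principle underlies weighted sampling in sublinear algorithms for sums [8], bin packing [1], and makespan [4]. We know of no earlier use of it for learning a queueing policy.

Our bounds count observations, not elapsed time. Snapshots taken close together are dependent, and no method sees a rare job before it arrives. One setting where independence is exact is trace compression: $F$ is the empirical distribution of an arbitrarily long trace, and we draw records with probability proportional to size.

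### 1.3 Obstacles to a distribution-free bound

*Plug-in Gittins fails.* Suppose a fraction $\xi\ll1/n$ of the load comes from jobs of tiny size $u$, and the rest from jobs of size 1. Most likely every size snapshot equals 1, so the estimated Gittins policy is first-come first-served (FCFS). The tiny jobs arrive at rate $\rho\xi/u$ and all wait in line. The approximation ratio is therefore unbounded as $u\to0$.

*The estimated tail need not be accurate anywhere.* The analysis in [9] needs the estimated tail to be multiplicatively close to the true one up to a threshold. But the load may be spread over far more than $n$ orders of magnitude, most of which then contain no snapshot. Errors that are small at each scale must also be summed over unboundedly many scales.

*Ages do not locate atoms.* From age snapshots, the position of an atom can only be estimated, and Gittins is brittle to errors in such positions [7].

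### 1.4 Contributions and key idea: shearing the rank function

We determine how many observations are needed for $\varepsilon$-optimality, in the worst case over all $F$ with finite mean.

| Observation | Number needed | Theorems |
|---|---|---|
| Size of an arriving job | no finite number | 6.1 |
| Size of the running job | $\widetilde\Theta\big(1/(\varepsilon^2(1-\rho))\big)$ | 4.1, 5.1 |
| Age of the running job | $\widetilde\Theta\big(1/(\varepsilon^3(1-\rho))\big)$ | 4.1, 5.1 |

The upper bounds hold at every load, and the policy does not need to know the load. The lower bounds hold for all constructions of SOAP policies, at all loads above an absolute constant. Theorem 6.1 also shows that size bias is, up to constant factors, the only bias that works.

One policy achieves both upper bounds. It delays each feature of the estimated Gittins rank function by $\varepsilon$ times the worst rank so far, and it fills the resulting gaps with ramps. The delay protects jobs that are slightly longer than predicted. The ramps protect jobs at scales the data missed.

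Postponing preemptions is a known route to robustness. Scully and Harchol-Balter [11] shift ages by a constant, Moseley et al. [7] stretch service quanta in a batch model, and Gast et al. [5] round samples up to a grid. What is new here is making the delay proportional to *rank*, and showing that this absorbs errors at all scales at once. We borrow from [7] the idea of applying one robustness inequality in both directions. Our Lemma 3.4 plays the role that the harmonic-number bound plays in [9].

## 2 Preliminaries

Jobs arrive at Poisson rate $\lambda$ and have positive i.i.d. sizes $S\sim F$. The load is $\rho=\lambda\mathbb E[S]<1$, and we write $\sigma=1-\rho$. Preemption is free. Policies are nonclairvoyant, and they may idle or use independent randomness. All constants hidden by $O(\cdot)$ are absolute, and $|\cdot|$ denotes Lebesgue measure.

### 2.1 Profiles and snapshots

We describe a queue by its *profile* $f=\lambda\overline F$, so that $\int f=\rho$. A *step profile* is one for which $F$ has finite support. Define
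$$\nu_f=-df,\qquad P_f(dx)=\frac{x\,\nu_f(dx)}{\rho},\qquad s_f(t)=1-\int_0^t f=\sigma+\int_t^\infty f .$$
Under any stable policy, the server works on ages in $dt$ at long-run rate $f(t)\,dt$, and on sizes in $dx$ at rate $x\,\nu_f(dx)$. Thus size snapshots have law $P_f$ and age snapshots have density $f/\rho$. Note that
$$f(t)=\rho\int_{(t,\infty)}\frac{P_f(dx)}{x}=\rho\int_t^\infty P_f(t,b]\,\frac{db}{b^2}.\tag{2.1}$$

We use two classical estimators [3, 6, 14].

**Definition 2.1.** Given size snapshots $X_1,\dots,X_n$, the *estimated profile* is
$$g(t)=\frac\rho n\sum_{i=1}^n \frac{\mathbb 1(X_i>t)}{X_i}.$$
Given age snapshots, it is $\rho$ times the right derivative of the least concave majorant of their empirical CDF on $[0,\infty)$.

Both are step profiles of load $\rho$. The factor $\rho$ is only for the analysis, since our policy is unchanged when $g$ is multiplied by a constant.

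For probability measures on $\mathbb R$, define the metric
$$d(P,Q)=\sup_{\text{intervals }I}\big|\sqrt{P(I)}-\sqrt{Q(I)}\big|.$$
If $d(P,Q)\le D$ and $0<\varepsilon\le1$, then for every interval $I$,
$$P(I)\le Q(I)+2D\sqrt{Q(I)}+D^2\le(1+\varepsilon)Q(I)+2D^2/\varepsilon.\tag{2.2}$$

**Lemma 2.2** (Relative Vapnik–Chervonenkis inequalities [2, Theorem 5.1], applied to intervals). *If $Q$ is the empirical measure of $n$ i.i.d. draws from $P$, then $d(P,Q)^2=O(\log(2n/\delta)/n)$ with probability at least $1-\delta$.*

### 2.2 SOAP policies

A SOAP policy $\pi$ serves a job whose age $t$ minimizes the *rank* $r_\pi(t)$. We use FCFS tie-breaking and the regularity conventions of [13]. Define
$$w(a,x)=\sup_{a\le t<x}r_\pi(t),\qquad y(r)=\inf\{t:r_\pi(t)\ge r\},\qquad z(r)=\inf\{t:r_\pi(t)>r\}.$$
Let $B_r=\{t:r_\pi(t)\le r\}$. Let $\ell_r(x)$ be the supremum of the lengths of intervals $[a,x)\subseteq B_r$, and let $M(r)=\int\ell_r f$.

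**Proposition 2.3** ([13, Theorem 5.5], in our notation). *Let $w=w(0,x)$. If this supremum is attained, a job of size $x$ has mean response time*
$$T_\pi(x;f)=\frac{M(w)}{s_f(y(w))\,s_f(z(w))}+\int_0^x\frac{da}{s_f(y(w(a,x)))}.\tag{2.3}$$
*Otherwise the same holds with $z(w)$ replaced by $y(w)$ and $B_w$ by $\{r_\pi<w\}$, so the right side of (2.3) is an upper bound.*

The two terms are the *waiting time* and the *residence time*. The quantity $T_\pi(x;f)$ is also the mean time that any longer job takes to reach age $x$. By Little's law, the mean number of jobs is
$$N_\pi(f)=\int T_\pi(x;f)\,\nu_f(dx).\tag{2.4}$$
For a fixed profile, ratios of mean response times equal ratios of $N$. Since $w,y,z,\ell$ depend only on the policy, we obtain the following.

**Corollary 2.4.** *Let $\alpha,\beta\ge1$, and suppose $f\le\alpha f'$ and $s_{f'}\le\beta s_f$. Then $T_\pi(x;f)\le\alpha\beta^2T_\pi(x;f')$ for every SOAP policy $\pi$. If also $\nu_f\le\alpha\nu_{f'}$, then $N_\pi(f)\le\alpha^2\beta^2N_\pi(f')$.*

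### 2.3 The Gittins policy

The Gittins policy $\gamma(g)$ of a profile $g$ has rank function
$$r_g(t)=\inf_{b>t}\frac{\int_t^b g}{g(t)-g(b)},\tag{2.5}$$
with $r_g(t)=\infty$ if $g(t)=0$. Under profile $f$, the policy $\gamma(f)$ minimizes the mean number of jobs [10, 12]. We call this minimum $V(f)$.

**Lemma 2.5.** *Let $m_f(v)=\int_0^v tf(t)\,dt$. Then*
$$\rho\le V(f)\le\frac\rho\sigma,\qquad \log\frac1\sigma\le2V(f),\qquad\int_0^\infty\frac{m_f(v)}{v^2s_f(v)}\,dv\le5V(f).$$

Bounds of this kind are standard; see [15] for a sharper form of the second. Appendix A.1 gives a short proof.

## 3 Robustness of sheared Gittins

In this section we define our policy and prove a deterministic bound on its performance.

Let $g$ be a step profile. Between consecutive jumps of $g$, the rank $r_g$ is a minimum of finitely many decreasing linear functions, one for each later jump. It tends to 0 just before each jump. Hence $r_g$ exceeds all its earlier values at only finitely many ages $0=a_0<\dots<a_m$, the last of which is the last jump of $g$. Write $R_j=r_g(a_j)$, so that $R_0<\dots<R_m=\infty$, and put $R_{-1}=0$.

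**Definition 3.1.** *Sheared Gittins*, $\pi=\gamma_\varepsilon(g)$, is the SOAP policy with
$$\begin{aligned}r_\pi(a_j+\varepsilon u)&=u&&\text{for }u\in[R_{j-1},R_j),\ 0\le j\le m&&(\text{ramp }j),\\ r_\pi(t+\varepsilon R_j)&=r_g(t)&&\text{for }t\in[a_j,a_{j+1}),\ 0\le j<m&&(\text{block }j).\end{aligned}$$

Ramps and blocks alternate and tile $[0,\infty)$. The rank function is finite, piecewise linear, and right-continuous, and it jumps only upward.

**Definition 3.2.** Let $f$ and $g$ be profiles of the same load $\rho$, with $g$ a step profile.

- $g$ is *$n$-coarse* if $x\,g(x-)\ge\rho/n$ at each of its jumps $x$.
- $f$ and $g$ are *$(\varepsilon,\eta)$-close* if $\int_I f\le(1+\varepsilon)\int_I g+\eta$ for all intervals $I$, and likewise with $f$ and $g$ exchanged.
- $g$ *$(\varepsilon,\eta)$-covers* $f$ if they are $(\varepsilon,\eta)$-close and
$$f(t+\varepsilon r)\le(1+\varepsilon)g(t)+\frac\eta r\qquad\text{for all }t\ge0\text{ and finite }0<r\le\max(t,r_g(t)).\tag{3.1}$$

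**Theorem 3.3.** *Let $0<\varepsilon\le1/2$ and $H=6\log_2(8n)$. Suppose $g$ is $n$-coarse and $(\varepsilon,\eta)$-covers $f$, where $\max(H^2\eta,\,1/n)\le\varepsilon\sigma$. Then*
$$N_{\gamma_\varepsilon(g)}(f)\le(1+O(\varepsilon))\,V(g)+O(\varepsilon)\,V(f).$$

The proof has three steps.

1. Ages of low rank are sparse at every scale, so errors can be summed over scales (Section 3.1).
2. At each fixed rank, the ingredients of (2.3) exceed their values under $\gamma(g)$ and $g$ by only a little (Section 3.2).
3. The jobs that $g$ fails to predict are charged to a lower bound on $V(f)$ (Section 3.3).

We assume the theorem's hypotheses for the rest of the section. The symbols $w,y,z,B_r,\ell_r,M$ refer to $\gamma_\varepsilon(g)$ under $f$. Their counterparts for $\gamma(g)$ under $g$ are $y_g,z_g,A_r,\ell^g_r,M_g$.

### 3.1 Geometry of the two rank functions

Definition 3.1 gives, for $r>0$,
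$$y(r)=y_g(r)+\varepsilon r,\qquad z(r)=z_g(r)+\varepsilon r.\tag{3.2}$$
The set $A_r$ consists of $[0,z_g(r))$ and finitely many *later components*. Each later component lies in some $(a_j,a_{j+1})$ with $R_j>r$. The components of $B_r$ are $[0,z(r)]$ and the translates of these later components by the corresponding $\varepsilon R_j$. In particular, shearing never merges components.

**Lemma 3.4.** *Let $r>0$ and $v=Hr$.*

*(a) $\int_{A_r\cap[t,\infty)}g\le r\,g(t)$ for all $t\ge0$.*

*(b) $|A_r\cap[x,2x)|\le v/3$ for all $x>0$. Hence, for every nonincreasing $\psi\ge0$,*
$$\int_{A_r\cap[v,\infty)}\psi\le\frac v3\sum_{i\ge0}\psi(2^iv).$$

*(c) $z(r)\le v$ and $\ell_r^g(t)\le\min(t,v)$.*

*Proof.* (a) Let $u_1$ be the first point of $A_r\cap[t,\infty)$, and let $b_1$ be a jump attaining the infimum in $r_g(u_1)$. Repeat from $b_1$. This covers $A_r\cap[t,\infty)$ by finitely many disjoint intervals $[u_i,b_i)$ with $\int_{u_i}^{b_i}g\le r(g(u_i)-g(b_i))$. Sum over $i$.

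(b) On $[x,2x)$ we have $g\le\rho/x$. Before the last jump in $(x,2x)$, coarseness gives $g\ge\rho/(2nx)$, and after that jump $g$ is constant. So $[x,2x)$ splits into at most $\log_2(8n)$ intervals, on each of which $g$ varies by a factor of at most 2. By (a), each meets $A_r$ in measure at most $2r$. (Ages with $g=0$ are not in $A_r$.)

(c) A component with right endpoint $b$ has at least half its length in $[b/2,b)$. By (b), its length is at most $2v/3$. Finally, $\varepsilon r\le v/3$. ∎

For $j<m$, let $p_j=g(a_j)-g(a_{j+1})$, and for $j\le m$, let $s_j=s_g(a_j)$. Taking $b=a_{j+1}$ and $b\to\infty$ in (2.5) gives, respectively,
$$p_jR_j\le s_j-s_{j+1},\qquad r\,g(t)\le s_g(t)\quad\text{for finite }r\le r_g(t).\tag{3.3}$$

Let $\bar r(x)=\max_{t\le x}r_\pi(t)$ and $\phi(x)=x-\varepsilon\bar r(x)$. The map $\phi$ undoes the shear: it equals $a_j$ on ramp $j$ and $x-\varepsilon R_j$ on block $j$. Put $g^+=g\circ\phi$. This is what $g$ becomes if every job with size in $(a_j,a_{j+1}]$ is lengthened by $\varepsilon R_j$. We have $g\le g^+$, and $\int g^+\le(1+\varepsilon)\rho\le2$ by (3.3).

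**Lemma 3.5.** *For all $x,r>0$,*
$$f(x)\le(1+\varepsilon)g^+(x)+\frac{H\eta}x,\tag{3.4}$$
$$\frac1{s_f(y(r))}\le\frac{1+O(\varepsilon)}{s_g(y_g(r))},\qquad\frac1{s_f(z(r))}\le\frac{1+O(\varepsilon)}{s_g(z_g(r))}.\tag{3.5}$$

*Proof.* By Lemma 3.4(c), $x\le z(\bar r(x))\le H\bar r(x)$. Apply (3.1) with $r=x/H$ and $t=x-\varepsilon r$. This is allowed because $t\ge r$, and it gives (3.4) because $t\ge\phi(x)$.

Closeness and $\eta\le\varepsilon\sigma$ give $s_g\le(1+2\varepsilon)s_f$. If $a$ is $y_g(r)$ or $z_g(r)$, then $r_g(a)\ge r$, so (3.3) gives
$$s_g(a+\varepsilon r)\ge s_g(a)-\varepsilon r\,g(a)\ge(1-\varepsilon)s_g(a).$$
Now (3.5) follows from (3.2). ∎

### 3.2 Estimates at a fixed rank

Waiting times are governed by $M(r)$. Residence times are governed by
$$J(r)=\int(x-\ell_r(x))\,\nu_f(dx)=\int_{B_r^c}f+\sum_I|I|\,f(b_I),\tag{3.6}$$
where $I$ ranges over the components of $B_r$ and $b_I$ is the right endpoint of $I$. The second equality holds because $I$ contributes $\int_I(f(t)-f(b_I))\,dt$ to $\int\ell_r\,d\nu_f$. Define $J_g(r)$ in the same way from $A_r$ and $g$, and let
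$$K(r)=J_g(r)+s_g(z_g(r)).$$

**Lemma 3.6.** *For all $r>0$,*
$$M(r)\le(1+\varepsilon)M_g(r)+O(\varepsilon)\,rK(r),\qquad J(r)\le J_g(r)+O(\varepsilon)K(r).$$

*Proof.* Write $a=z_g(r)$, $z=a+\varepsilon r$, and $v=Hr$. Note that $H^2\eta\le\varepsilon\sigma\le\varepsilon K(r)$.

*The bound on $M$.* By closeness, the first component of $B_r$ contributes
$$\int_0^zxf(x)\,dx=\int_0^z\!\int_t^zf(x)\,dx\,dt\le(1+\varepsilon)\Big(\int_0^axg(x)\,dx+\varepsilon r\,z\,g(a)\Big)+\eta v.$$
Here $z\,g(a)\le K(r)$, because $a\,g(a)\le J_g(r)$ and $r\,g(a)\le s_g(a)$.

By (3.4), the later components contribute at most $1+\varepsilon$ times their contribution to $M_g(r)$, plus
$$H\eta\int_{A_r}\frac{\ell^g_r(t)}t\,dt\le H\eta\Big(v+\frac{v^2}3\sum_{i\ge0}\frac1{2^iv}\Big)\le2H^2\eta\,r,$$
where we used Lemma 3.4(b) and (c). Adding the two contributions proves the bound.

*The bound on $J$.* Let $J^+(r)$ be (3.6) with $g^+$ in place of $f$. Pass from $(A_r,g)$ to $(B_r,g^+)$, and consider a job whose original size is in $(a_j,a_{j+1}]$. Its value of $x-\ell_r(x)$ stays zero if $R_j\le r$, and otherwise grows by $\varepsilon R_j$. So by (3.3),
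$$J^+(r)=J_g(r)+\varepsilon\sum_{j<m:\,R_j>r}p_jR_j\le J_g(r)+\varepsilon s_g(a).$$
It remains to show that $J(r)\le(1+\varepsilon)J^+(r)+O(\varepsilon\sigma)$. We treat the two terms of (3.6) in turn, using $1/\varepsilon\le n$ to bound logarithms by $O(H)$.

By (3.4), the sum in (3.6) is at most $(1+\varepsilon)\sum_I|I|g^+(b_I)+H\eta\sum_I|I|/b_I$. Later components are shifted by at least $\varepsilon r$, so
$$\sum_I\frac{|I|}{b_I}\le1+\int_{A_r}\frac{dt}{\max(t,\varepsilon r)}\le3+\log\frac H\varepsilon=O(H).$$

For the integral in (3.6), let $\tau=nv\ge z$. Use (3.4) below $\tau$. Above $\tau$, use closeness and $g\le g^+$. This gives
$$\int_{B_r^c}f\le(1+\varepsilon)\int_{B_r^c}g^++(1+\varepsilon)\int_{B_r\cap(\tau,\infty)}g^++H\eta\log\frac\tau z+\eta.$$
By Lemma 3.4(a), the second integral on the right is at most $r\,g^+(\tau)\le2r/\tau\le1/n$. Also $\log(\tau/z)\le\log(nH/\varepsilon)=O(H)$. The total error is $O(H^2\eta+1/n)=O(\varepsilon\sigma)$. ∎

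### 3.3 Proving robustness

The waiting time of a job with worst rank $r$ is at most
$$q(r)=\frac{M(r)}{s_f(y(r))\,s_f(z(r))},$$
which is nondecreasing in $r$. The next lemma pays for the term $\eta/r$ in (3.1).

**Lemma 3.7.** $\int_0^\infty q(r)\,dr/r^2\le12H\,V(f)/\sigma$.

*Proof.* Let $v=Hr$. The first component of $B_r$ contributes at most $m_f(v)$ to $M(r)$. Since $f$ is nonincreasing, the later components contribute at most $\int_{A_r}\ell_r^gf$. So Lemma 3.4 gives
$$q(r)\le\frac1{\sigma s_f(v)}\Big(2m_f(v)+\frac{v^2}3\sum_{i\ge0}f(2^iv)\Big).$$
We have $dr/r^2=H\,dv/v^2$ and
$$\int_0^\infty\frac{f(2^iv)}{s_f(v)}\,dv\le\int_0^\infty\frac{f(2^iv)}{s_f(2^iv)}\,dv=2^{-i}\log\frac1\sigma.$$
Lemma 2.5 completes the proof. ∎

*Proof of Theorem 3.3.* Sums below are over $0\le j<m$. Let $\Delta_j=1/s_{j+1}-1/s_j$. Then
$$\frac1{s_g(y_g(r))}=1+\sum_j\Delta_j\,\mathbb 1(r>R_j).\tag{3.7}$$
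For any SOAP policy, $\int_0^x\mathbb 1(w(a,x)>r)\,da=x-\ell_r(x)$. Under $\gamma(g)$, a job with size in $(a_j,a_{j+1}]$ attains worst rank $R_j$. Proposition 2.3 therefore gives
$$V(g)=\sum_j\frac{p_jM_g(R_j)}{s_js_{j+1}}+\rho+\sum_j\Delta_jJ_g(R_j).\tag{3.8}$$
Since $\Delta_js_{j+1}=1-s_{j+1}/s_j\le\log(s_j/s_{j+1})$, Lemma 2.5 yields
$$\sum_j\Delta_jK(R_j)\le V(g)+\log\frac1\sigma\le3V(g).\tag{3.9}$$

*Residence time.* By (3.5), (3.7), and Lemma 3.6, the residence term contributes to $N_{\gamma_\varepsilon(g)}(f)$ at most
$$(1+O(\varepsilon))\Big(\rho+\sum_j\Delta_jJ_g(R_j)\Big)+O(\varepsilon)\sum_j\Delta_jK(R_j).$$

*Waiting time.* Jobs whose worst rank exceeds $r$ arrive at rate $f(z(r))$. By (3.1) with $t=z_g(r)$,
$$f(z(r))\le(1+\varepsilon)\sum_{j:\,R_j>r}p_j+\int_r^\infty\frac{\eta\,du}{u^2}.$$
This compares the upper tails of two measures on ranks, so it also compares their integrals of the nondecreasing function $q$. The waiting term thus contributes at most
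$$(1+\varepsilon)\sum_jp_j\,q(R_j)+\eta\int_0^\infty\frac{q(r)}{r^2}\,dr.$$
The second part is $O(\varepsilon)V(f)$ by Lemma 3.7. For the first, (3.3) gives $p_jR_j/(s_js_{j+1})\le\Delta_j$. So (3.5) and Lemma 3.6 bound it by
$$(1+O(\varepsilon))\sum_j\frac{p_jM_g(R_j)}{s_js_{j+1}}+O(\varepsilon)\sum_j\Delta_jK(R_j).$$
Add the residence and waiting contributions, then apply (3.8) and (3.9). ∎

## 4 Sheared Gittins from snapshots

We now prove our main result.

**Theorem 4.1.** *There are absolute constants $C,\varepsilon_0>0$ such that the following holds for every profile $f$, every $\varepsilon\in(0,\varepsilon_0]$, and every $\delta\in(0,1)$. Let $g$ be the profile estimated from $n$ snapshots. Let $k=2$ for size snapshots and $k=3$ for age snapshots. If*
$$n\ge C\,\frac{\log^4(2n)\log(2n/\delta)}{\varepsilon^k(1-\rho)},\tag{4.1}$$
*then with probability at least $1-\delta$, the policy $\gamma_\varepsilon(g)$ is $C\varepsilon$-optimal.*

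Lemmas 4.2 and 4.3 show that both estimates cover $f$. Theorem 3.3 then bounds the cost in terms of $V(g)$, and it remains to compare $V(g)$ with $V(f)$. We cannot simply exchange $f$ and $g$, because $f$ need not be coarse. Lemma 4.4 supplies a coarse stand-in for $f$.

Throughout, $0<\varepsilon\le1/2$ and $L=2+\log(1/\varepsilon)$.

**Lemma 4.2** (Sizes). *Let $g$ be a step profile with the same load as $f$, and let $d(P_f,P_g)\le D$. Then $f$ and $g$ are $(\varepsilon,2D^2/\varepsilon)$-close, and $g$ $(\varepsilon,2L^2D^2/\varepsilon)$-covers $f$.*

*Proof.* For an interval $I$, we have $\int_If=\rho\int\psi\,dP_f$, where $\psi(x)=|I\cap[0,x)|/x$. The function $\psi$ takes values in $[0,1]$ and its superlevel sets are intervals. Integrating (2.2) over the levels proves closeness.

Now take $t,r$ as in (3.1), and let $x=t+\varepsilon r$. For $b>x$,
$$\rho P_g(x,b]\le b\,(g(t)-g(b))\le b\,g(t)\min(1,b/r).$$
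The last step is trivial if $r\le t$. If $r\le r_g(t)$, it follows from $g(t)-g(b)\le\frac1r\int_t^bg$. By (2.1) and the first inequality in (2.2),
$$f(x)-g(x)\le\int_{\varepsilon r}^\infty\Big(2D\sqrt{b\,g(t)\min(1,b/r)}+D^2\Big)\frac{db}{b^2}=2DL\sqrt{\frac{g(t)}r}+\frac{D^2}{\varepsilon r}.$$
This is at most $\varepsilon g(t)+2L^2D^2/(\varepsilon r)$, and $g(x)\le g(t)$. ∎

**Lemma 4.3** (Ages). *Suppose the empirical law of $n$ age snapshots is within $d$-distance $D$ of their true law, and let $\eta\ge6D^2/\varepsilon^2$. Then the estimate $g$ is $n$-coarse and $(\varepsilon,\varepsilon\eta)$-close to $f$. Moreover, for all $t\ge0$ and $r>0$,*
$$f(t+\varepsilon r)\le(1+\varepsilon)g(t)+\frac\eta r,\qquad g(t+\varepsilon r)\le(1+\varepsilon)f(t)+\frac\eta r.\tag{4.2}$$

*Proof.* Let $E$ be $\rho$ times the empirical law, and let $\zeta=2D^2/\varepsilon$. By (2.2), each of $E(I)$ and $\int_If$ is at most $1+\varepsilon$ times the other, plus $\zeta$.

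Call a maximal interval on which $g$ is constant a *cell*. The concave majorant touches the empirical CDF at the endpoints of cells. So on a bounded cell $[t_1,t_2)$ where $g=c$,
$$E(t_1,t]\le c\,(t-t_1),\qquad E(t,t_2]\ge c\,(t_2-t)\qquad(t_1\le t\le t_2).$$
In particular $c\,t_2\ge E(t_1,t_2]\ge\rho/n$, which is coarseness.

For $t_1\le a<b\le t_2$, monotonicity of $f$ gives
$$\int_a^bg\le\frac{b-a}{t_2-a}E(a,t_2]\le(1+\varepsilon)\int_a^bf+\zeta,$$
$$\int_a^bf\le\frac{b-a}{b-t_1}\int_{t_1}^bf\le(1+\varepsilon)\int_a^bg+\zeta.$$
The outer inequalities also hold inside the unbounded cell, where $g=0$ and $\int f\le\zeta$. They hold as well when $a$ and $b$ are endpoints of cells, since then $\int_a^bg=E(a,b]$. Every interval splits into at most three pieces of these kinds, and $3\zeta\le\varepsilon\eta$. This proves closeness.

For (4.2), apply closeness to $[t,t+\varepsilon r]$ and use monotonicity of $f$ and $g$. ∎

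**Lemma 4.4** (A coarse stand-in). *If $n\ge1/(\varepsilon^2\sigma)$, there is an $n^2$-coarse profile $h$ of load $\rho$ with $d(P_h,P_f)^2=O(1/n)$ and $V(h)\le(1+O(\varepsilon))V(f)$.*

*Proof.* By a discretization argument (Lemma A.1), we may assume $f$ is a step profile. Let $h$ be the estimate from $n^2$ size snapshots $X_i$. It is $n^2$-coarse, and the measure $\nu_h=\rho n^{-2}\sum_i\delta_{X_i}/X_i$ has mean $\nu_f$.

Let $Z$ be the result of evaluating (2.3) and (2.4) for the policy $\gamma(f)$ and the profile $h$, but with $s_f$ kept in all denominators. The residence part of $Z$ is linear in $\nu_h$, so it is unbiased. The waiting part is a sum over ordered pairs of snapshots, and the pairs of distinct snapshots contribute in expectation at most the waiting part of $V(f)$. Since $\int_0^x\ell_r\le x^2/2$, each of the $n^2$ diagonal pairs contributes at most $\rho^2/(2n^4\sigma^2)$. Hence
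$$\mathbb E[Z]\le V(f)+\frac{\rho^2}{2n^2\sigma^2}\le(1+\varepsilon)V(f).$$

By Markov's inequality, $Z\le(1+\varepsilon)^2V(f)$ with probability at least $\varepsilon/(1+\varepsilon)>1/n$. By Lemma 2.2, $d(P_h,P_f)^2=O(1/n)$ with probability at least $1-1/n$. Fix an outcome where both hold. Lemma 4.2 gives $s_f\le(1+O(\varepsilon))s_h$, so
$$V(h)\le N_{\gamma(f)}(h)\le(1+O(\varepsilon))Z.\qquad∎$$

*Proof of Theorem 4.1.* Condition (4.1) implies $n\ge1/(\varepsilon^2\sigma)$, so we may take $h$ from Lemma 4.4. Let $D^2$ be a large constant multiple of $\log(2n/\delta)/n$. Then $d(P_h,P_f)\le D$. With probability at least $1-\delta$, the empirical law of the snapshots is also within $D$ of their true law. Assume this event.

Both $g$ and $h$ are $n^2$-coarse, so let $H=6\log_2(8n^2)$. Put $\eta=2L^2D^2/\varepsilon^{k-1}$. Since $H$ and $L$ are $O(\log(2n))$, condition (4.1) gives $4H^2\eta\le\varepsilon\sigma$. By Lemma 4.2 or Lemma 4.3, $g$ $(\varepsilon,\eta)$-covers $f$. Theorem 3.3 yields
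$$N_{\gamma_\varepsilon(g)}(f)\le(1+O(\varepsilon))V(g)+O(\varepsilon)V(f).\tag{4.3}$$

Next we show that $h$ covers $g$.

- For sizes, $d(P_g,P_h)\le2D$. By Lemma 4.2, $h$ $(\varepsilon,4\eta)$-covers $g$.
- For ages, $h$ $(\varepsilon,\eta)$-covers $f$ by Lemma 4.2. Composing with Lemma 4.3 shows that $g$ and $h$ are $(3\varepsilon,3\eta)$-close. For $r\le\max(t,r_h(t))$, it also gives
$$g(t+3\varepsilon r)\le(1+\varepsilon)f(t+\varepsilon r)+\frac\eta r\le(1+3\varepsilon)h(t)+\frac{3\eta}r.$$
So $h$ $(3\varepsilon,3\eta)$-covers $g$.

In both cases, Theorem 3.3 gives $V(g)\le(1+O(\varepsilon))V(h)+O(\varepsilon)V(g)$. For small $\varepsilon_0$, this and Lemma 4.4 imply $V(g)\le(1+O(\varepsilon))V(f)$. Substitute into (4.3). ∎

## 5 Matching lower bounds

**Theorem 5.1.** *There are absolute constants $c,\varepsilon_1>0$ and $\rho_0<1$ such that the following holds for all $\varepsilon\in(0,\varepsilon_1]$ and $\rho\in[\rho_0,1)$. Suppose a possibly randomized construction outputs an $\varepsilon$-optimal SOAP policy with probability at least $3/4$, for every profile of load $\rho$ with at most three job sizes. Then it uses at least $c/(\varepsilon^k(1-\rho))$ snapshots, where $k=2$ for sizes and $k=3$ for ages.*

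In our instances almost every job has size 1, and a fraction of order $\sigma$ are longer. The policy must decide whether to set the longer jobs aside at age 1. Those jobs appear in only a fraction of order $\sigma$ of the snapshots, yet the decision affects a constant fraction of the jobs in the system.

To measure the cost of a wrong decision, we use the WINE identity. A job's *$r$-work* is the service it needs to complete or to reach true Gittins rank at least $r$. Let $\omega_f(t,r)$ be its mean for a job of age $t$, and let $W(r)$ be the total in the system. WINE states that $N_\pi(f)=\int_0^\infty\mathbb E_\pi[W(r)]\,dr/r^2$, and $\gamma(f)$ minimizes $\mathbb E[W(r)]$ for each $r$ [10, Theorem 15.10 and Corollary 8.9]. So the integrand is nonnegative in
$$N_\pi(f)-V(f)=\int_0^\infty\frac{\mathbb E_\pi[W(r)]-\mathbb E_{\gamma(f)}[W(r)]}{r^2}\,dr.\tag{5.1}$$

**Definition 5.2.** Step profiles $f_+,f_-$ of load $1-\sigma$ are an *$\varepsilon$-hard pair* if the following hold for some $x_0\in(1,2]$.

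(a) Each is constant on $[0,1)$, constant on $[1,x_0]$ with value in $[\sigma/2,2\sigma]$, and zero on $[4,\infty)$. Also $f_+/2\le f_-\le2f_+$ and $\int_1^\infty f_+\ge\sigma/2$.

(b) For all $r$ in some subinterval of $(0,3]$ of length $\varepsilon$, the ages with $f_+>0$ and $r_{f_+}\ge r$ form an interval $[1,x_r]$ with $1<x_r<x_0$.

(c) For all $t\in[1,x_0)$, we have $\int_0^{r_{f_-}(0)}\omega_{f_-}(t,r)\,dr/r^2\ge\varepsilon/8$.

**Lemma 5.3.** *There are absolute constants $c_1,\sigma_0>0$ such that if $\sigma\le\sigma_0$ and $\varepsilon\le1$, no SOAP policy is $c_1\varepsilon$-optimal for both members of an $\varepsilon$-hard pair.*

*Proof.* Suppose $\pi$ is. By Lemma 2.5, the gap (5.1) is at most $c_1\varepsilon/\sigma$ for both profiles, and $N_\pi(f_\pm)\le2/\sigma$. Write $T_\pm(x)=T_\pi(x;f_\pm)$. By (a), $s_{f_\pm}(1)\le7\sigma$ and $f_\pm(0)\ge1/2$.

*Under $f_+$, long jobs must be held back.* Fix $r$ as in (b). Total work exceeds $W(r)$ by the remaining service, at ages 1 and above, of the jobs whose current age is at most $x_r$. Call this excess $U$. By Little's law,
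$$\mathbb E_\pi[U]\le T_+(x_0)\int_1^\infty f_+,\qquad\mathbb E_{\gamma(f_+)}[U]\ge T_{\gamma(f_+)}(x_r;f_+)\int_1^\infty f_+.$$
Under Gittins, a job of size $x_r$ first attains its worst rank at age 1. So (2.3) gives
$$T_{\gamma(f_+)}(x_r;f_+)\ge\frac{m_{f_+}(1)}{s_{f_+}(1)^2}\ge\frac1{196\sigma^2}.$$
Mean total work is the same under both policies, so (5.1) implies
$$\frac{c_1\varepsilon}\sigma\ge\frac\varepsilon9\cdot\frac\sigma2\Big(\frac1{196\sigma^2}-T_+(x_0)\Big).$$
For small $c_1$, this forces $T_+(x_0)\ge1/(400\sigma^2)$.

*They are then held back under $f_-$ too.* Corollary 2.4 with $\alpha=\beta=2$ gives $T_-(x_0)\ge1/(3200\sigma^2)$. Also $T_-(1)\le N_\pi(f_-)/f_-(0)\le4/\sigma$. So under $f_-$, the mean number of jobs with age in $[1,x_0)$ is
$$f_-(1)\big(T_-(x_0)-T_-(1)\big)\ge\frac1{6400\sigma}-2.$$

*Under $f_-$, this is costly.* Let job $i$ have age $t_i$ and service rate $u_i$. Then
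$$\mathbb E[W(r)]=\mathbb E\sum_iu_i\,\omega_{f_-}(t_i,r)+\mathbb E\sum_i(1-u_i)\,\omega_{f_-}(t_i,r).$$
The first term equals $\int f_-(t)\,\omega_{f_-}(t,r)\,dt$ under every stable policy. Under Gittins, every waiting job has rank at least $r_{f_-}(0)$, because jobs arrive with that rank and are displaced only by jobs of no greater rank. So under Gittins the second term vanishes for $r<r_{f_-}(0)$.

By (c), (5.1), and $\sum_iu_i\le1$,
$$\frac{c_1\varepsilon}\sigma\ge\frac\varepsilon8\Big(\frac1{6400\sigma}-3\Big).$$
This is false when $c_1$ and $\sigma_0$ are small. ∎

**Lemma 5.4.** *Let $\varepsilon,\sigma\le1/100$. There is an $\varepsilon$-hard pair whose size snapshot laws have $\chi^2$-divergence $O(\varepsilon^2\sigma)$. There is another whose age snapshot laws have $\chi^2$-divergence $O(\varepsilon^3\sigma)$. All four profiles have at most three job sizes.*

The pairs are constructed and checked in Appendix A.3.

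*Proof of Theorem 5.1.* Take an $(\varepsilon/c_1)$-hard pair from Lemma 5.4. By Lemma 5.3, its two sets of $\varepsilon$-optimal policies are disjoint. The two laws of the $n$ snapshots must therefore be at total variation distance at least $1/2$. This distance is at most $\frac12\sqrt{(1+\chi^2)^n-1}$, so $n\ge(\log2)/\chi^2$. ∎

## 6 Size bias is the only bias that works

Suppose jobs are sampled with a known measurable weight $b:(0,\infty)\to(0,\infty)$, so that observed sizes have law proportional to $b(x)F(dx)$. Ordinary samples have $b(x)=1$, and size snapshots have $b(x)=x$. Let $\theta(x)=b(x)/x$ and $\Gamma=\sup\theta/\inf\theta\in[1,\infty]$.

**Theorem 6.1.**

*(a) If $\Gamma<\infty$ and $n$ satisfies (4.1) with $k=2$, then $\lceil2\Gamma n\rceil$ observations yield a $C\varepsilon$-optimal SOAP policy with probability at least $1-2\delta$, for every profile.*

*(b) There is an absolute constant $c_2>0$ such that the following holds if $\Gamma=\infty$. For every $\rho\in[\rho_0,1)$, every $n$, and every construction from $n$ observations, there is a profile of load $\rho$ with at most four job sizes for which the output is $c_2$-optimal with probability less than $3/4$.*

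In particular, among the weights $b(x)=x^p$, only $p=1$ admits a distribution-free bound.

*Proof.* (a) Keep an observation $x$ with probability $\inf\theta/\theta(x)\ge1/\Gamma$. The kept observations are i.i.d. size snapshots. By a Chernoff bound, fewer than $n$ are kept with probability at most $e^{-n/4}\le\delta$. Apply Theorem 4.1.

(b) Fix $\varepsilon=1/100$. Appendix A.3 gives an $\varepsilon$-hard pair in which $f_+$ has two job sizes and
$$P_{f_-}=\beta P_{f_+}+(1-\beta)\delta_{x^*},\qquad\beta\in[1/2,1).$$
We add a decoy job size $u$ carrying a small share $\xi$ of the load. Let $\tilde f_\pm$ be the profiles of load $\rho$ with
$$P_{\tilde f_+}=(1-\xi)P_{f_+}+\xi\delta_u,\qquad P_{\tilde f_-}=\beta P_{\tilde f_+}+(1-\beta)\delta_{x^*}.$$
Then $P_{\tilde f_\pm}\ge(1-\xi)P_{f_\pm}$ as measures. This has two consequences as $\xi\to0$, both uniform in $u$.

- We have $s_{\tilde f_\pm}\le(1+\xi/\sigma)s_{f_\pm}$. By Corollary 2.4, $N_\pi(f_\pm)\le(1+o(1))N_\pi(\tilde f_\pm)$, uniformly over SOAP policies $\pi$.
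- We have $d(P_{\tilde f_\pm},P_{f_\pm})^2\le\xi$. Each $f_\pm$ is $n'$-coarse for all large $n'$. So Lemma 4.2 and Theorem 3.3, with an arbitrarily small shear, give $V(\tilde f_\pm)\le(1+o(1))V(f_\pm)$.

By Lemma 5.3, we can therefore fix $\xi$, depending only on $\rho$, so that no SOAP policy is $(c_1\varepsilon/2)$-optimal for both $\tilde f_+$ and $\tilde f_-$.

This conclusion survives a change of time unit, so we may place $x^*$ and $u$ at any two points. The law of an observation under $\tilde f_-$ is a mixture of its law under $\tilde f_+$ and $\delta_{x^*}$. The weight of $\delta_{x^*}$ is at most $\theta(x^*)/(\xi\,\theta(u))$. Since $\Gamma=\infty$, we can make this less than $1/(2n)$. The two laws of the $n$ observations are then at total variation distance less than $1/2$, so the construction cannot succeed with probability $3/4$ under both. ∎

## 7 Future work

### 7.1 Logarithms and constants

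The upper and lower bounds differ by a polylogarithmic factor, and we have not tried to optimize constants. We also have not simulated sheared Gittins, so how best to choose $\varepsilon$ at practical sample sizes remains open.

### 7.2 Dependent snapshots

A real profiler samples one trajectory at a fixed frequency. Our upper bounds use independence of the snapshots only through Lemma 2.2, so any bound on the $d$-distance for dependent snapshots can be substituted for it. Such a bound must depend on the time scale of the largest relevant jobs. The best tradeoff between sampling frequency and observation time is unknown.

## A Deferred proofs

### A.1 Bounds on the optimal cost

*Proof of Lemma 2.5.* The server is busy with probability $\rho$, and processor sharing holds $\rho/\sigma$ jobs on average. This gives the first claim.

Let $\rho_v=\rho P_f(0,v]$ and $e(v)=\frac\lambda2\mathbb E[S^2\mathbb 1(S\le v)]$. Let $U_v$ be the remaining work of the jobs whose original size is at most $v$. Under any policy, $U_v$ is at least the work in a queue fed by those jobs alone. So $\mathbb E[U_v]\ge e(v)/(1-\rho_v)$ by the Pollaczek–Khinchine formula. Each job contributes at most 1 to $\int_0^\infty U_v\,dv/v^2$. Hence
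$$V(f)\ge\int_0^\infty\frac{e(v)\,dv}{v^2(1-\rho_v)}\ge\frac12\int\frac{\rho P_f(dx)}{1-\rho_x}\ge\frac12\log\frac1\sigma,$$
where the middle step exchanges the order of integration.

Finally, $m_f(v)=e(v)+v^2f(v)/2$, and
$$s_f(v)=\sigma+\rho\int(1-v/x)^+P_f(dx)\ge\frac{1-\rho_{2v}}2.$$
Therefore
$$\int_0^\infty\frac{m_f(v)\,dv}{v^2s_f(v)}\le\int_0^\infty\frac{2e(2v)\,dv}{v^2(1-\rho_{2v})}+\frac12\log\frac1\sigma\le4V(f)+V(f).\qquad∎$$

### A.2 Discretization

**Lemma A.1.** *For every profile $f$ and every $\xi>0$, there is a step profile $f'$ of the same load with $d(P_f,P_{f'})\le\xi$ and $V(f')\le(1+\xi)V(f)$.*

*Proof.* Choose increasing finite sets containing 0, whose union is dense in $[0,\infty)$ and contains every atom of $F$. Let $S_i$ be $S$ rounded down to the $i$th set, and let $f_i(t)=\lambda\mathbb P[S_i>t]$. The loads satisfy $\rho_i\uparrow\rho$.

We have $V(f_i)\le V(f)$, because a scheduler for $f_i$ can simulate one for $f$. It generates the jobs with $S_i=0$ itself. When a real job completes, it draws $S$ conditionally on $S_i$ and keeps a fictitious job with the remaining size. It idles whenever the simulation serves a fictitious job. Real jobs then leave no later than their simulated copies.

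For each $x$, almost surely $\mathbb 1(S_i\le x)\to\mathbb 1(S\le x)$ and $\mathbb 1(S_i<x)\to\mathbb 1(S<x)$. By dominated convergence, the CDF of $P_{f_i}$ and its left limits converge pointwise to those of $P_f$. As in the Glivenko–Cantelli theorem, the convergence is then uniform. So $d(P_{f_i},P_f)\to0$.

Take $f'=(\rho/\rho_i)f_i$ for large $i$. Then $P_{f'}=P_{f_i}$, and Corollary 2.4 applied to $\gamma(f_i)$ gives $V(f')\le(1+o(1))V(f_i)$. ∎

### A.3 The hard pairs

We prove Lemma 5.4 and give the pair used in Theorem 6.1. In each case, condition (a) of Definition 5.2 can be read off from the formulas.

**Sizes.** For $p\in[0.4,0.6]$, let
$$f_p=A\,\mathbb 1_{[0,1)}+\sigma\,\mathbb 1_{[1,7/4)}+p\sigma\,\mathbb 1_{[7/4,9/4)},$$
where $\mu=\frac34+\frac p2$ and $A=\rho-\sigma\mu$. Let $\kappa=A/(A-\sigma)$, which is the ratio in (2.5) for $t=0$ and $b=1$. The ranks satisfy the following.

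- Ages below 1 have rank at most $\kappa$.
- Age 1 has rank $\min(\mu,\frac{3/4}{1-p})=\mu$.
- On $[1,7/4)$ the rank is continuous, decreasing, and at most $\mu-(t-1)$.
- On $[7/4,9/4)$ the rank is at most $1/2$.

The difference $\mu-\kappa=\frac12(p-\frac12)-\frac\sigma{A-\sigma}$ has derivative at least $1/4$ in $p$, and it passes through $[-2\varepsilon,2\varepsilon]$. Choose $p_\pm$ so that $\mu-\kappa=\pm2\varepsilon$. Then $p_+-p_-\le16\varepsilon$. Let $f_\pm=f_{p_\pm}$ and $x_0=9/8$.

Condition (b) holds for $r\in(\kappa,\kappa+\varepsilon)$, with $1<x_r\le1+2\varepsilon$.

For (c), consider $f_-$. Each candidate ratio for the rank at age 0 is a weighted average of $\kappa$ and a ratio that is at least $\mu$, with weight at least $1/2$ on $\kappa$. So $r_{f_-}(0)\ge\mu+\varepsilon$. For $r\in(\mu,\mu+\varepsilon)$ and $t\in[1,9/8)$, a job's $r$-work is at least $5/8$. Since $r\le2$, the integral in (c) is at least $5\varepsilon/32\ge\varepsilon/8$.

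Under $P_{f_\pm}$, each of the three atoms has mass $\Omega(\sigma)$, and corresponding masses differ by $O(\varepsilon\sigma)$. So $\chi^2=O(\varepsilon^2\sigma)$.

**Ages.** Let $x_0=1+\varepsilon$ and
$$f_+=(\rho-3\sigma)\,\mathbb 1_{[0,1)}+\sigma\,\mathbb 1_{[1,4)},\qquad f_-=f_++8\varepsilon\sigma\,\mathbb 1_{[1,1+2\varepsilon)}-16\varepsilon^2\sigma\,\mathbb 1_{[0,1)}.$$
Under $f_+$, ages below 1 have rank less than 2, and age $t\in[1,4)$ has rank $4-t$. So (b) holds for $r\in(3-\varepsilon,3)$.

Under $f_-$, all sizes are at least 1, so $r_{f_-}(0)\ge1$. Ages in $[1,1+2\varepsilon)$ have rank at most $2\varepsilon(1+8\varepsilon)/(8\varepsilon)\le1/2$. Thus for $r\in(1/2,1)$ and $t\in[1,x_0)$, a job's $r$-work is at least $\varepsilon$. This gives (c).

The profiles differ by $8\varepsilon\sigma$ on an interval of length $2\varepsilon$, where both are at least $\sigma$. They differ by $16\varepsilon^2\sigma$ on $[0,1)$, where both are at least $1/2$. So $\chi^2=O(\varepsilon^3\sigma)$.

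**The pair for Theorem 6.1.** Keep $f_+$ and $x_0$ from the age pair. Let $x^*=1+2\varepsilon$ and
$$f_-=\beta\big(f_++8\varepsilon\sigma\,\mathbb 1_{[0,x^*)}\big),$$
where $\beta\in[1/2,1)$ makes the load equal to $\rho$. All sizes are at least 1, and the size distribution conditioned on exceeding 1 is the same as for the previous $f_-$. So (c) holds as before. By construction, $P_{f_-}=\beta P_{f_+}+(1-\beta)\delta_{x^*}$. ∎
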